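# A Short Privacy Proof for Reinforcement Learning Beyond Expectation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learning agent can disclose its rewards through its value function. Rajabi, Ramasubramanian, Al Maruf and Poovendran add Gaussian process noise to prospect-theoretic Q-learning, and state that each iteration is differentially private. We give a short, self-contained analysis of this iteration. When two neighboring rewards are run on the same batch, the effect of the reward is bounded regardless of the training noise. One telescoping identity then reduces privacy to a scalar Gaussian tail. No kernel Hilbert space or bound on sample paths is needed, and the extra failure probability in the original guarantee disappears. The original theorem is false as printed, so what we prove is a corrected form. Explicit counterexamples show why corrections are needed.

## I. Introduction

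Autonomous systems that work alongside people learn from rewards that encode those people's preferences. Rajabi et al. [1] model such preferences by cumulative prospect theory (CPT), and protect them with a reinforcement learning (RL) algorithm called PP-CPT-RL. Their main theorem asserts that one iteration is $(\epsilon,\delta+\eta)$-differentially private, where $\eta$ accounts for unusually large training noise.

Their proof imports three results: the Gaussian mechanism on a reproducing kernel Hilbert space (RKHS), a bound on the RKHS norm for the exponential kernel, and a tail bound for the maximum of a Gaussian process. The tail bound enters because each updated value function is compared with the old one. We compare the two updated functions with each other, and import none of these results.

**The theorem of [1] cannot be proved exactly as printed, because it is false.** Its noise level omits a square root, and its proof gains a factor $1/B$ from a batch of size $B$ although all $B$ rewards may change. Our contributions are the following.

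- We prove $(\epsilon,\delta)$-privacy, with $\eta=0$, at an explicit noise level for every learning rate, batch size and kernel parameter (Theorem 1). We treat the actual CPT target, which the proof in [1] replaces by an ordinary temporal difference (TD) target.
- We recover the noise level that the proof in [1] aims for. We also give conditions under which the printed noise level is valid (Corollary 1).
- We give counterexamples to the printed statement (Proposition 2).

Section II reviews earlier work, and Section III fixes notation. Section IV treats the CPT target. Section V contains the privacy proof, Section VI the counterexamples, and Section VII closing remarks.

## II. Related Work

The analysis in [1] adapts that of Wang and Hegde [2] for Q-learning with functional noise. These are the closest works, and we know of no later simplification of their argument. Both rely on the mechanism of Hall, Rinaldo and Wasserman [3]. Other approaches perturb the reward itself [4] or establish joint differential privacy for different algorithms [5].

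Our ingredients are classical. Bounding the sensitivity of a gradient method with its randomness held fixed is standard; see, for example, [6]. Reduction to finitely many queries is the route taken in [3]. Proposition 1 is the Gaussian mechanism of [7, Theorem A.1], reproved by the usual likelihood-ratio argument. The map $W$ below expresses the Markov property of the Ornstein–Uhlenbeck process [8]. Lemma 2 is a finite counterpart of the RKHS bound in [1], [2], with the same constants. Shift bounds in the spirit of Lemma 1 appear in the contraction argument of [9].

## III. Preliminaries

### A. MDPs and RL

The environment is a Markov decision process (MDP) with $m$ actions and discount factor $\gamma$. Its state set $S\subseteq[0,1]$ may be finite or infinite. The unit interval is the setting of the lemmas that [1] takes from [2]. Rewards $r,r'$ are *neighbors* if $\|r-r'\|_\infty\le1$.

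A network with parameters $\theta$ gives a vector of action values $Q^\theta(s)\in\mathbb R^m$, with entries $Q^\theta(s,a)$. Unmarked norms are Euclidean.

### B. Cumulative Prospect Theory

The weights $w^\pm:[0,1]\to[0,1]$ are non-decreasing and fix $0$ and $1$. The utilities have the form
$$u^\pm(x)=U^\pm(\max\{\pm x,0\}),$$
where $U^\pm$ are concave and non-decreasing on $[0,\infty)$ with $U^\pm(0)=0$. The utilities in the theorem of [1] are of this form, since their derivatives are non-increasing. Put
$$\omega:=U^+(1)+U^-(1).$$
The choice $U^\pm(x)=x^{0.88}$ used in [1] has $\omega=2$.

### C. Gaussian Processes

By *noise* we mean a process $g:S\to\mathbb R^m$ whose coordinates are independent centered Gaussian processes with covariance $\sigma^2e^{-\beta|x-y|}$, where $\sigma,\beta>0$.

Given states $x_0<\dots<x_n$, set $h_i=\beta(x_i-x_{i-1})$ and $\lambda_i=e^{-h_i}$. For $f:S\to\mathbb R^m$ define
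$$Wf:=\left(f(x_0),\ \Big(\frac{f(x_i)-\lambda_if(x_{i-1})}{\sqrt{1-\lambda_i^2}}\Big)_{i=1}^n\right).$$
This is an invertible linear function of $f(x_0),\dots,f(x_n)$.

For $j<i$ we have $e^{-\beta(x_i-x_j)}=\lambda_ie^{-\beta(x_{i-1}-x_j)}$. Hence $g(x_i)-\lambda_ig(x_{i-1})$ is uncorrelated with all earlier values, and has covariance $\sigma^2(1-\lambda_i^2)I$. Therefore
$$Wg\sim\mathcal N(0,\sigma^2I).\tag{1}$$

### D. Differential Privacy

A random function $Y_r$ is $(\epsilon,\delta)$-*differentially private* if
$$\mathbb P(Y_r\in E)\le e^\epsilon\,\mathbb P(Y_{r'}\in E)+\delta\tag{2}$$
for all neighbors $r,r'$ and all $E$ in the $\sigma$-algebra generated by point evaluations. We take $0<\epsilon\le1$ and $0<\delta<1$, which includes the range of the mechanism invoked in [1]. Write $c:=\sqrt{2\ln(1.25/\delta)}$.

## IV. CPT-Based Reinforcement Learning

The learning target is the CPT estimator of [10]. For $X\in\mathbb R^N$ with sorted entries $X_{[1]}\le\dots\le X_{[N]}$, it is
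$$\hat\rho(X)=\sum_{i=1}^Np_i\,u^+(X_{[i]})-\sum_{i=1}^Nq_i\,u^-(X_{[i]}),$$
where
$$p_i=w^+\big(\tfrac{N+1-i}{N}\big)-w^+\big(\tfrac{N-i}{N}\big),\qquad q_i=w^-\big(\tfrac iN\big)-w^-\big(\tfrac{i-1}N\big).$$
(In [1], $N+1-i$ is misprinted as $N+i-1$.) Both $p$ and $q$ are probability vectors. Below, $x+z$ denotes the vector $z$ with the scalar $x$ added to every entry.

**Lemma 1.** *If $|x-y|\le1$, then $|\hat\rho(x+z)-\hat\rho(y+z)|\le\omega$ for every $z\in\mathbb R^N$.*

*Proof.* A common shift preserves the order of the entries, so each sorted entry moves by at most $1$. By concavity and monotonicity, $U^\pm$ varies by at most $U^\pm(1)$ on an interval of length at most $1$. Averaging with the weights $p$ and $q$ gives the bound. ∎

The bound is uniform in $z$. This is why the size of the training noise will not matter.

## V. Privacy-Preserving CPT-Based RL

### A. Algorithm

As in [1], we analyze one iteration from fixed parameters $\theta$ and a fixed policy $\pi$. Its *batch* consists of training noise $\xi$, pairs $(s_j,a_j)$ for $1\le j\le B$, and sampled successors $s_{j1},\dots,s_{jN}$ of each pair. Define $z_j\in\mathbb R^N$ by
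$$z_{ji}=\gamma\sum_b\pi(b|s_{ji})\big(Q^\theta(s_{ji},b)+\xi_b(s_{ji})\big).$$
With learning rate $\alpha$ and the target held fixed, Line 15 of [1, Algorithm 2] produces
$$\theta_r=\theta+\frac\alpha B\sum_{j=1}^B\Big[\hat\rho\big(r(s_j,a_j)+z_j\big)-Q^\theta(s_j,a_j)-\xi_{a_j}(s_j)\Big]\nabla_\theta Q^\theta(s_j,a_j).\tag{3}$$
The observer sees $Y_r=Q^{\theta_r}+g$. The noise $g$ is independent of the batch, as the mechanism invoked in [1] requires.

To state the claim of [1], let $k>0$, and let $c_{\max}\ge0$ be an upper bound on $r+\gamma Q^\theta(s_*)-Q^\theta(s)$, where $s_*$ is the state visited after $s$. Let $L$ be a Lipschitz constant of the network, and put
$$M=4k+2c_{\max}+1,\qquad\beta=\frac B{\alpha M},\qquad C=L^2\Big(\frac1{\beta^2}+\frac1\beta\Big).\tag{4}$$
Theorem 1 of [1] asserts that the conditions
$$2k>8.68\sqrt\beta\,\sigma,\qquad\sigma\ge cC/\epsilon\tag{5}$$
imply $(\epsilon,\delta+\eta)$-privacy, with $\eta=\exp(-(2k-8.68\sqrt\beta\sigma)^2/2)$.

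### B. Privacy Analysis

In [1], the single constant $L$ measures dependence on both parameters and states. We separate these roles.

**Assumption 1.** The gradients in (3) have norm at most $G$. For all $\theta_1,\theta_2$, the function $Q^{\theta_1}-Q^{\theta_2}$ is bounded in norm by $G\|\theta_1-\theta_2\|$ and is $\Lambda$-Lipschitz on $S$.

A network that is $L$-Lipschitz in $\theta$ and in $s$ satisfies this with $G=L$ and $\Lambda=2L$.

**Assumption 2.** Given the starting point of the iteration, the law of the batch does not depend on the reward.

The proof in [1] tacitly uses the same states, actions and noise for both rewards. Assumption 2 holds for $B=1$, and for sampling from a fixed replay buffer. It also holds when the agent moves to the successor maximizing $r(s_j,a_j)+z_{ji}$, since the maximizing index does not depend on $r$.

That last rule is Algorithm 1 of [1] with its running maximum started at $-\infty$, matching the cost-minimizing version in [9]. The printed starting value $0$ makes the agent stay in place when no sample is positive. Section VI shows that this can destroy privacy.

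Two short facts precede the main result.

**Proposition 1.** *If $\sigma\ge c\|v-v'\|/\epsilon$, then the laws $\mathcal N(v,\sigma^2I)$ and $\mathcal N(v',\sigma^2I)$ satisfy (2).*

*Proof.* Let $\mu=\|v-v'\|/\sigma$. We may assume $0<\mu\le\epsilon/c$. Under the first law, the log-likelihood ratio is $\mu Z+\mu^2/2$ with $Z$ standard normal. It suffices to show that this exceeds $\epsilon$ with probability at most $\delta$. Since
$$\epsilon/\mu-\mu/2\ \ge\ t:=c-1/(2c),$$
that probability is at most $\mathbb P(Z>t)$.

If $t\ge0$, then
$$\mathbb P(Z>t)\le\tfrac12e^{-t^2/2}\le\tfrac12e^{(1-c^2)/2}=0.4\sqrt e\,\delta<\delta.$$
If $t<0$, then $c^2<1/2$, so $\delta>1.25e^{-1/4}>0.9$. Also $\delta<1$ gives $c>2/3$, so $t>-1/12$. Thus $\mathbb P(Z>t)<\frac12+\frac1{12}<\delta$. ∎

**Lemma 2.** *If $\phi:S\to\mathbb R^m$ is $\Lambda$-Lipschitz and bounded in norm by $D$, then for any states $x_0<\dots<x_n$,*
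$$\|W\phi\|^2\le\Big(1+\frac\beta2\Big)D^2+\frac{\Lambda^2}{2\beta}.$$

*Proof.* For $\lambda=e^{-h}$ with $h>0$, and vectors $v,y$,
$$\frac{\|y-\lambda v\|^2}{1-\lambda^2}=\frac{\|y\|^2-\|v\|^2}2+\tanh\Big(\frac h2\Big)\frac{\|y\|^2+\|v\|^2}2+\frac{\|y-v\|^2}{2\sinh h}.$$
To check this, substitute $\tanh(h/2)=(1-\lambda)^2/(1-\lambda^2)$ and $2\sinh h=(1-\lambda^2)/\lambda$, and expand.

Take $v=\phi(x_{i-1})$, $y=\phi(x_i)$ and $h=h_i$, so that $\|y-v\|\le\Lambda h_i/\beta$. On summing over $i$, the first term telescopes. Since $\tanh x\le x\le\sinh x$ for $x\ge0$,
$$\|W\phi\|^2\le\frac{\|\phi(x_0)\|^2+\|\phi(x_n)\|^2}2+\Big(\frac{D^2}2+\frac{\Lambda^2}{2\beta^2}\Big)\sum_{i=1}^nh_i.$$
The result follows from $\sum_ih_i\le\beta$. ∎

**Theorem 1.** *Let Assumptions 1 and 2 hold. For any $\beta>0$, define $\Delta\ge0$ by*
$$\Delta^2=\Big(1+\frac\beta2\Big)D^2+\frac{\Lambda^2}{2\beta},\qquad D=\alpha\omega G^2.$$
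*If $\sigma\ge c\Delta/\epsilon$, then each iteration is $(\epsilon,\delta)$-differentially private, jointly over all states and actions.*

*Proof.* Let $r,r'$ be neighbors. By Assumption 2 we may run both on the same batch, and we condition on that batch. When the two updates (3) are subtracted, only the terms containing $\hat\rho$ remain. Lemma 1 gives
$$\|\theta_r-\theta_{r'}\|\le\alpha\omega G.$$
By Assumption 1, $\phi=Q^{\theta_r}-Q^{\theta_{r'}}$ is then $\Lambda$-Lipschitz and bounded in norm by $D$.

Fix finitely many states. By (1), $WY_r$ and $WY_{r'}$ are Gaussian with covariance $\sigma^2I$. Their means differ by $W\phi$, whose norm is at most $\Delta$ by Lemma 2. Since $W$ is invertible, Proposition 1 gives (2) for every event determined by these states. Averaging over the batch preserves (2).

The events determined by finitely many states form an algebra, and (2) is preserved under monotone limits of events. By the monotone class theorem, (2) holds on the whole $\sigma$-algebra. ∎

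It remains to substitute the constants of [1].

**Corollary 1.** *Let Assumptions 1 and 2 hold, with $M,\beta,C$ as in (4). Each iteration is $(\epsilon,\delta)$-differentially private, and hence $(\epsilon,\delta+\eta)$-differentially private, in either of the following cases.*

*(a) $L\ge\max\{BG^2,\Lambda\}$, $\omega\le M$, and $\sigma\ge c\sqrt C/\epsilon$. The last condition follows from (5) when $C\ge1$.*

*(b) The network is $L$-Lipschitz in $\theta$ and in $s$, the printed conditions (5) hold, $C\ge4$, and $B\omega\le17\sigma$.*

*Proof.* In case (a), $D\le\alpha ML/B=L/\beta$. Hence
$$\Delta^2\le\Big(1+\frac\beta2\Big)\frac{L^2}{\beta^2}+\frac{L^2}{2\beta}=C.$$

In case (b), take $G=L$ and $\Lambda=2L$. By (5), $M>4k>17\sqrt\beta\sigma\ge B\omega\sqrt\beta$. Thus $D=B\omega L^2/(\beta M)\le L^2\beta^{-3/2}$, and
$$\Delta^2\le\frac{L^4(2\beta+\beta^2)}{2\beta^4}+\frac{2L^2}\beta\le\frac{C^2}2+2C\le C^2.$$
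Theorem 1 applies in both cases. ∎

**Remark 1.** Case (a) is the statement that the proof in [1] aims for. That proof bounds the change in $Q$ by $\alpha L/B$ times a TD error, while (3) gives the factor $\alpha G^2$. It also uses $L$ as the Lipschitz constant of $\phi$, and ends by calibrating $\sigma$ to a norm bounded by $\sqrt C$.

The condition $\omega\le M$ accounts for the CPT target. For the utilities used in [1], it holds whenever $k\ge1/4$. Case (a) needs neither a bound on TD errors nor any relation of the form $2k>8.68\sqrt\beta\sigma$.

## VI. Evaluation of the Printed Guarantee

We test the printed theorem on examples where the update can be computed exactly.

**Proposition 2.** *Theorem 1 of [1] is false as printed. It fails in each of the following situations, all satisfying (5) and Assumption 1.*

1. *Assumption 2 holds, $L\ge\max\{BG^2,\Lambda\}$ and $\omega\le M$, but $C<1$.*
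2. *All hypotheses of Corollary 1(b) hold except $B\omega\le17\sigma$.*
3. *All hypotheses of Corollary 1(b) hold except Assumption 2.*

*Proof.* Take $S=[0,1]$, one action, and $Q^\theta(s)=\theta+s$. Then $L=G=1$, and we may take $\Lambda=0$. Let $U^\pm$ and $w^\pm$ be identity maps, so that $\hat\rho$ is the sample mean and $\omega=2$. Start from $\theta=0$ in state $0$.

Set $\epsilon=1/2$ and $\delta=1/10$, so that $c/\epsilon<4.5$. In every example below, $c_{\max}=1$ is valid, $\sigma\ge4.5C$, and $2k-8.68\sqrt\beta\sigma\ge3$. The printed theorem would therefore give $(1/2,\,0.12)$-privacy. To refute it, we need only an event with probability at least $0.9$ under $r$ and at most $0.1$ under $r'$.

For the first two examples, let all transitions lead to state $0$, and compare the constant rewards $r=1$ and $r'=0$. For either reward, (3) gives
$$Y_r(s)-s=\alpha r-\alpha(1-\gamma)\xi(0)+g(s).\tag{6}$$

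*1) The square root.* Take $B=1$, $k=7/4$, $\alpha=10^{-7}$ and $\sigma=5\cdot10^{-6}$. Then $M=10$ and $\beta=10^6$. With $n=\beta$, consider
$$T=\frac1{\alpha n}\sum_{i=1}^n\big(Y_r(i/n)-i/n\big).$$
The average of the values $g(i/n)$ has variance
$$\frac{\sigma^2}{n^2}\sum_{i,j}e^{-|i-j|}\le\frac{3\sigma^2}n.$$
By (6), $T$ has mean $r$ and standard deviation at most
$$\sigma+\frac\sigma\alpha\sqrt{3/\beta}<0.1.\tag{7}$$
By Chebyshev's inequality, the event $T>1/2$ has probability at least $0.96$ under reward $1$ and at most $0.04$ under reward $0$.

*2) The batch size.* Take $k=100$, $\sigma=27$, $\alpha=2B/403$ and $\gamma=1-1/B$. Then $M=403$, $\beta=1/2$ and $C=6$. By (6), $Y_r(0)/\alpha$ has mean $r$ and standard deviation at most $27/B+27/\alpha$. This tends to $0$ as $B\to\infty$, so one query separates the rewards.

*3) The starting value of the running maximum.* Keep $k,\sigma,\alpha$ as in the second example, with $B=2$, and use Algorithm 1 of [1] with its printed starting value $0$. Let all transitions lead to state $1$. For $R\ge2$, put $\gamma=1/R$, $r(0)=1/2$, $r'(0)=-1/2$, and $r=r'=-R$ elsewhere.

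The samples at the first step equal $\pm\frac12+\gamma(1+\xi(1))$. With probability tending to $1$ as $R\to\infty$, the agent therefore moves to state $1$ under $r$ and stays at $0$ under $r'$. By (3), $Y_r(0)/R\to-\alpha/2$ and $Y_{r'}(0)/R\to0$ in probability. ∎

**Remark 2.** The bound (7) uses no independence between $\xi$ and $g$. It also applies if the training noise is reused in the release, or if the network is released without noise.

The failure occurs at ordinary training parameters too. With $L=1$, $k=7/4$, $B=100$, $\alpha=10^{-3}$ and $\sigma=5\cdot10^{-4}$, the printed theorem again promises $(1/2,\,0.12)$-privacy. Yet the left side of (7) is below $0.01$.

## VII. Conclusion

Privacy of one iteration of PP-CPT-RL follows from a concavity bound, a telescoping identity and a scalar Gaussian tail. This argument removes the term $\eta$ and gives a valid noise level in place of the printed one.

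Like the theorem of [1], ours concerns a single iteration from a common starting point. A guarantee for a whole training run needs a further argument, because the parameters pass between iterations without the release noise. State spaces of higher dimension, including the planar one in the experiments of [1], are also outside our analysis.
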